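# Norm Convergence with Fejér Monotonicity for Common Fixed Point Problems and Their Superiorization without Compactness

Claude

*Autonomous unpublished manuscript*

**Abstract:** In infinite dimensions a Fejér monotone algorithm need not converge in norm. We show that in a complete uniformly convex metric space, in particular in a Hilbert space or a uniformly convex Banach space, every such algorithm can be made convergent by occasional moves towards means of its own earlier iterates. A deterministic rule preserves Fejér monotonicity up to summable errors. A randomized rule almost surely preserves it exactly, from some iteration on, on every bounded set of solutions. With the randomized rule, Zaslavski's superiorization theorem for countable families of quasi-nonexpansive maps holds almost surely without its compactness assumption. We also prove two impossibility theorems in infinite-dimensional separable Hilbert space. No deterministic method that reads the constraints successively, or calls a proximal oracle, is always both norm convergent and eventually Fejér monotone. No rule for choosing summable perturbations, even a randomized one, makes projection methods norm convergent for all consistent countable systems of half-spaces.

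**Key words:** *common fixed point, Fejér monotonicity, randomized algorithm, strong convergence, superiorization, uniform convexity*

**Mathematics Subject Classification:** *47H09, 47J26, 90C25*

## 1 Introduction

Many iterative methods for fixed point and feasibility problems are Fejér monotone: no step increases the distance to any solution. This property makes the iterates bounded, turns error bounds into rates of convergence, and bounds the distance to the limit by twice the distance to the solution set. Much of the theory survives if the distances may increase by summable amounts, in which case the method is called quasi-Fejér monotone [6].

In infinite dimensions Fejér monotonicity does not give convergence in norm. Counterexamples were found by Genel and Lindenstrauss [9] for averaged iterations, by Güler [10] for the proximal point algorithm, and by Hundal [13] for alternating projections; see also [3]. The classical remedies are the methods of Halpern [11] and Haugazeau [12]. Methods of the second type include that of Solodov and Svaiter [17] and the weak-to-strong convergence principle of Bauschke and Combettes [2], which is the closest predecessor of our first result. All these methods tie the iterates to a fixed anchor and give up the Fejér inequality. In Banach spaces the anchoring approach usually also relies on smoothness of the norm [15].

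The theory of superiorization uses both properties together. One adds summable perturbations to a feasibility-seeking algorithm in order to reduce an objective function, relying on the stability of the algorithm [4]. Censor and Zaslavski [5] proved, under a regularity assumption, that the perturbed iterates converge in norm, and that either their limit is optimal or they are eventually strictly Fejér monotone with respect to the optimal set. Zaslavski [21], building on [20], proved this alternative for a countable family of quasi-nonexpansive maps, one of which has a boundedly relatively compact range. Related results for string-averaging are in [1].

We ask whether an algorithm can be both norm convergent and Fejér monotone when no compactness or regularity is available. The answer has three parts.

- It can. Monotonicity up to summable errors is attained by a deterministic rule, and exact eventual monotonicity on bounded sets of solutions is attained almost surely by a randomized rule (Theorem 4.1). Only completeness and uniform convexity of the space are used. This removes the compactness assumption from the alternative of [21] (Theorem 7.1).
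- For exact eventual monotonicity, randomization is necessary (Theorem 8.1).
- Our deterministic corrections are $p$-summable for every $p>1$, but summable perturbations cannot do the same job (Theorem 8.2).

The idea of the first part is simple. If a Fejér monotone sequence keeps oscillating, then a mean of its *future* terms is closer to every solution than the present term. That mean is not available. However, at most times and on most scales it is close to a mean of *past* terms.

This prediction principle is known for bounded real sequences from the work of Drucker [7], Feige, Koren and Tennenholtz [8], and Qiao and Valiant [14]. Lemma 5.1 adapts it to uniformly convex spaces. The use of random waiting times and of levels with priorities follows constructions in computability theory; see [16]. The impossibility proofs use a slowly turning spiral, as in [9, 13].

Our results are qualitative. The waiting times in the construction are very long, and we make no claim of practical efficiency.

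## 2 Preliminaries

Let $(X,\rho)$ be a complete metric space. We write $B(x,r)$ for a closed ball, $\rho(x,D)$ for the distance from $x$ to a set $D$, and $a^+=\max\{a,0\}$.

We call $X$ *uniformly convex* if to all $x,y\in X$ and $\lambda\in[0,1]$ a point $(1-\lambda)x\oplus\lambda y$ is assigned so that the following assumptions hold.

(C1) For every $z\in X$,
$$\rho((1-\lambda)x\oplus\lambda y,z)\le(1-\lambda)\rho(x,z)+\lambda\rho(y,z).$$

(C2) For all $r,\epsilon>0$ there is $\delta(r,\epsilon)>0$ such that, whenever $x,y\in B(z,r)$ and $\rho(x,y)\ge\epsilon$,
$$\rho(\tfrac12x\oplus\tfrac12y,z)^2\le\tfrac12\rho(x,z)^2+\tfrac12\rho(y,z)^2-\delta(r,\epsilon).$$

Assumption (C1) is Takahashi's convexity [18]. Hilbert spaces and complete CAT(0) spaces satisfy both assumptions with $\delta(r,\epsilon)=\epsilon^2/4$. Uniformly convex Banach spaces satisfy them by [19, Theorem 2].

Set $\sigma(r,\epsilon)=\delta(r,\epsilon)/(2r)$. Since $\sqrt{b^2-\delta}\le b-\delta/(2b)$, the hypotheses of (C2) imply
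$$\rho(\tfrac12x\oplus\tfrac12y,z)\le\max\{\rho(x,z),\rho(y,z)\}-\sigma(r,\epsilon).\tag{2.1}$$

The *means* of a list $v_1,v_2,\dots$ of points are defined, for integers $h,a\ge0$, by
$$m_{0,a}=v_{a+1},\qquad m_{h+1,a}=\tfrac12m_{h,2a}\oplus\tfrac12m_{h,2a+1}.$$
Thus $m_{h,a}$ is built from the points $v_s$ with $a2^h<s\le(a+1)2^h$. In a Banach space it is their arithmetic mean. With the maximum taken over these $s$, (C1) gives
$$\rho(m_{h,a},z)\le\max_s\rho(v_s,z).\tag{2.2}$$
Suppose that $h\ge1$, that these points lie in $B(z,r)$, and that consecutive ones are at least $\epsilon$ apart. Then (2.1) and (C1) give
$$\rho(m_{h,a},z)\le\max_s\rho(v_s,z)-\sigma(r,\epsilon).\tag{2.3}$$

For an integer $H\ge1$ let $J_H$ be the set of even integers $n$ with $0<n<2^{H+1}$. Each $n\in J_H$ has a unique representation
$$n=(2a+1)2^h,\qquad 1\le h\le H,\quad 0\le a<2^{H-h}.$$
For this $n$ we put
$$p_n=m_{h,2a},\qquad q_n=m_{h,2a+1},\qquad \mu_n=2^{h-H}/H.\tag{2.4}$$
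So $p_n$ is the mean of the $2^h$ points ending with $v_n$, and $q_n$ is the mean of the next $2^h$ points. The numbers $\mu_n$ form a probability distribution $\mu$ on $J_H$.

## 3 The Corrected Algorithm

In Sections 3–6, $X$ is complete and uniformly convex. Let $\{\Delta_t\}_{t=0}^\infty$ be a given summable sequence of nonnegative numbers, and put
$$d_t=\sum_{s\ge t}\Delta_s.$$
A *basic algorithm* for a nonempty set $F\subset X$ is a sequence of maps $S_t:X\to X$ such that
$$\rho(S_t(x),z)\le\rho(x,z)+\Delta_t,\qquad x\in X,\ z\in F,\ t\ge0.\tag{3.1}$$
The maps need not be continuous. Fejér monotone algorithms correspond to $\Delta_t\equiv0$.

Fix $R\ge1$ and $\eta\in(0,1)$. For each integer $j\ge0$ set
$$R_j=R+d_0+j,\qquad \epsilon_j=\min\{\eta2^{-j-3},\ \tfrac12\sigma(R_j,2^{-j})\},\tag{3.2}$$
and choose integers $H_j\ge1$ and $\tau_j\ge j$ with
$$\frac1{H_j}\Big(2+\frac{R_j^2}{\delta(R_j,\epsilon_j)}\Big)\le\frac{\epsilon_j}{R_j},\qquad d_{\tau_j}\le\epsilon_j.\tag{3.3}$$
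These parameters do not depend on $F$, on the maps $S_t$ or on the starting point.

The correction is organized in *levels* $k=1,2,\dots$. Level $k$ watches for oscillations of size $2^{-k}$, and passes through *rounds* $(k,1),(k,2),\dots$.

Round $(k,i)$ has *index* $j=k+i$ and length $N=2^{H_j+1}$. It keeps a list of *samples*, which is empty when the round begins. It also has weights $\lambda_1,\dots,\lambda_N\ge0$, which vanish outside $J_{H_j}$ and have sum $\Lambda_{k,i}\le1$.

**Initialization:** choose $x_0\in X$ and put every level in its first round.

**Iterative step:** let $x_t$ be given. Level $k$, whose current round has index $j$, is *due* if $t\ge\tau_j$ and either its list is empty or its last sample is at distance at least $2^{-k}$ from $x_t$. If no level is due, set $y_t=x_t$. Otherwise the smallest due level $k$ *acts* as follows.

1. It appends $x_t$ to its list, say as the sample $v_n$.
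2. It sets $y_t=(1-\lambda_n)x_t\oplus\lambda_np_n$, where $p_n$ is computed from its list. If $\lambda_n=0$, this means $y_t=x_t$.
3. Every level greater than $k$ with a nonempty list abandons its round and begins its next one. If $n=N$, level $k$ also begins its next round.

Finally, set
$$x_{t+1}=S_t(y_t).$$

Since $\tau_j\ge j>k$, only finitely many levels have to be inspected at each step. We use two choices of weights.

*The deterministic rule.* In round $(k,i)$ put
$$\Lambda_{k,i}=\frac{\eta\,2^{-k}}{2R_0\,i},\qquad \lambda_n=\Lambda_{k,i}\,\mu_n,\quad n\in J_{H_j}.\tag{3.4}$$

*The randomized rule.* Independently for each round, draw $\nu\in J_{H_j}$ with distribution $\mu$. Put $\lambda_\nu=1$ and $\lambda_n=0$ for $n\ne\nu$.

## 4 The First Main Result

The loss of Fejér monotonicity caused by the correction at time $t$ is
$$e_t=\sup_{z\in F}\big(\rho(y_t,z)-\rho(x_t,z)\big)^+.$$
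By (3.1),
$$\rho(x_{t+1},z)\le\rho(x_t,z)+e_t+\Delta_t,\qquad z\in F.$$

**Theorem 4.1.** *Let $X$ be complete and uniformly convex, let $F\ne\emptyset$, let (3.1) hold, and let $x_0\in X$. Under either rule, and for every outcome of the random draws, $\{x_t\}$ and $\{y_t\}$ converge to the same point $x_*\in X$. Moreover, the following assertions hold.*

*(i) Under the deterministic rule,*
$$\sum_te_t<\infty\qquad\text{and}\qquad\sum_t\rho(x_t,y_t)^p<\infty\quad\text{for every }p>1.$$
*If $F\cap B(x_0,R)\ne\emptyset$, then $\sum_te_t\le\eta$.*

*(ii) Under the randomized rule, almost surely $\sum_te_t<\infty$ and for every bounded set $D\subset F$ there is $t_0$ such that*
$$\rho(y_t,z)\le\rho(x_t,z),\qquad z\in D,\ t\ge t_0.\tag{4.1}$$
*With probability at least $1-\eta$, (4.1) holds with $D=F\cap B(x_0,R)$ and $t_0=0$.*

In particular, suppose that $\Delta_t\equiv0$ and $F\subset B(x_0,R)$. Then the randomized sequence always converges, and with probability at least $1-\eta$ the whole sequence is Fejér monotone with respect to $F$.

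We next apply the theorem to the common fixed point problem. Let $T_i:X\to X$, $i=1,2,\dots$, be continuous maps with
$$F=\bigcap_{i=1}^\infty\mathrm{Fix}(T_i)\ne\emptyset,\qquad \rho(T_i(x),z)\le\rho(x,z)\quad(x\in X,\ z\in\mathrm{Fix}(T_i)).\tag{4.2}$$
Let $\Omega_0\subset\Omega_1\subset\cdots$ be nonempty finite sets whose union is $\{1,2,\dots\}$. Let $j(t,x)$ be an index which maximizes $\rho(x,T_i(x))$ over $i\in\Omega_t$. The algorithm of [20] corresponds to maps $S_t$ with
$$\rho(S_t(x),T_{j(t,x)}(x))\le\Delta_t,\qquad x\in X.\tag{4.3}$$

**Corollary 4.2.** *If (4.2) and (4.3) hold, then Theorem 4.1 applies and $x_*\in F$.*

The convergence theorem of [20], restated as [21, Theorem 3.2], holds in any complete metric space. It assumes compactness and a uniform strict decrease of distances, condition (A2) of [21]. In a uniformly convex space the corrected algorithm needs neither. Taking all $T_i$ equal covers, for example, alternating projections and the proximal point algorithm with a fixed parameter in a Hilbert space. It also covers the iteration of any nonexpansive map with a fixed point in a uniformly convex Banach space.

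Linear rates which come from an error bound are not lost.

**Corollary 4.3.** *In Theorem 4.1 let $\Delta_t\equiv0$ and use the randomized rule. Let $\kappa\in(0,1)$. Almost surely, if $\rho(S_t(y_t),F)\le\kappa\rho(y_t,F)$ for all large $t$, then $\rho(x_t,x_*)=O(\kappa^t)$.*

## 5 Auxiliary Lemmas

Consider a list $v_1,\dots,v_\ell$ with $0\le\ell\le2^{H+1}$. We call $n=(2a+1)2^h\in J_H$ *$\epsilon$-bad* for this list if $n\le\ell$ and either $n+2^h>\ell$ or $\rho(p_n,q_n)\ge\epsilon$.

**Lemma 5.1.** *If the list lies in $B(z,r)$, then the set of $\epsilon$-bad integers has $\mu$-measure at most $H^{-1}(2+r^2/\delta(r,\epsilon))$.*

*Proof.* For each $h$, at most one $n$ satisfies $n\le\ell<n+2^h$. These integers have total measure at most $\sum_{h=1}^H2^{h-H}/H\le2/H$.

Extend the list to length $2^{H+1}$ by copies of $z$. By (2.2), all its means lie in $B(z,r)$. Let $E_h$ be the average of $\rho(m_{h,a},z)^2$ over $0\le a<2^{H+1-h}$. Let $\beta_h$ be the proportion of $0\le a<2^{H-h}$ for which $\rho(m_{h,2a},m_{h,2a+1})\ge\epsilon$.

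Apply (C2) to these pairs. To the other pairs apply (C1) and the convexity of the square. We obtain
$$E_{h+1}\le E_h-\delta(r,\epsilon)\beta_h.$$
Hence $\sum_{h=1}^H\beta_h\le r^2/\delta(r,\epsilon)$. The remaining bad integers have measure at most $H^{-1}\sum_h\beta_h$. □

The next two lemmas hold for arbitrary weights.

**Lemma 5.2.** *Let $z\in F$. All the points $x_t,y_t$ and all means of samples lie in $B(z,\rho(x_0,z)+d_0)$. If level $k$ acts at time $s$, and no level $\le k$ acts strictly between $s$ and $t>s$, then*
$$\rho(x_t,z)+d_t\le\rho(y_s,z)+d_s.\tag{5.1}$$

*Proof.* Denote the right-hand side of (5.1) by $b$. For $t=s+1$, (5.1) follows from (3.1).

Suppose that (5.1) holds at the times $s+1,\dots,t$, and that no level $\le k$ acts at these times. The lists of all levels $>k$ were empty after the action at time $s$. So every sample used in forming $y_t$ is one of $x_{s+1},\dots,x_t$. By (C1), (2.2) and the monotonicity of $\{d_t\}$,
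$$\rho(y_t,z)\le\max_{s<s'\le t}\rho(x_{s'},z)\le b-d_t.$$
Now (3.1) gives (5.1) at time $t+1$.

The first assertion follows from the same induction, started at time $0$ with $b=\rho(x_0,z)+d_0$. □

In particular, (5.1) applies to the times of two consecutive samples of one round, because an intervening action of a smaller level would have ended that round.

**Lemma 5.3.** *If $\sum_i\Lambda_{k,i}=\infty$ for every $k$, then $\{x_t\}$ and $\{y_t\}$ converge to the same point.*

*Proof.* We first show that each level acts only finitely often. Assume the contrary, and let $k$ be the smallest level which acts infinitely often. For all large $i$, round $(k,i)$ begins after the last action of the smaller levels, and is therefore completed.

Fix $z\in F$ and put $\sigma=\sigma(\rho(x_0,z)+d_0+1,2^{-k})$. Consider one of these rounds, with samples $v_n=x_{t_n}$, $1\le n\le N$. Set
$$\phi_n=\rho(v_n,z)+d_{t_n},\qquad\psi_n=\rho(y_{t_n},z)+d_{t_n}.$$
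By (5.1), (C1) and (2.3),
$$\phi_{n+1}\le\psi_n\quad(n<N),\qquad \psi_n\le(1-\lambda_n)\phi_n+\lambda_n\Big(\max_{s\le n}\phi_s-\sigma\Big).$$
It follows by induction that $\phi_n\le\phi_1$ for all $n$. Therefore
$$\psi_n-(\phi_1-\sigma)\le(1-\lambda_n)\big(\phi_n-(\phi_1-\sigma)\big).$$
Iterating this inequality and using $\Lambda_{k,i}\le1$, we get
$$\psi_N\le\phi_1-\sigma+\sigma\prod_{n=1}^N(1-\lambda_n)\le\phi_1-\sigma(1-e^{-\Lambda_{k,i}})\le\phi_1-\tfrac12\sigma\Lambda_{k,i}.$$
By (5.1), the value of $\phi_1$ in the next round is at most $\psi_N$. These values are nonnegative, which contradicts $\sum_i\Lambda_{k,i}=\infty$.

Now fix $k$. For all large $t$ no level $\le k$ acts. Then the round and the list of level $k$ no longer change, and level $k$ is not due. Once $t$ has passed the waiting time $\tau_j$ of that round, this means that the list is nonempty and that $x_t$ is within $2^{-k}$ of its last sample. Since $k$ is arbitrary, $\{x_t\}$ is a Cauchy sequence. Let $x_*$ be its limit.

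If level $k$ acts at time $t$, all its samples were taken at times $\ge k$. Hence
$$\rho(y_t,x_*)\le\sup_{s\ge k}\rho(x_s,x_*).$$
Each level acts finitely often, and $y_t=x_t$ when none acts. Thus $y_t\to x_*$. □

## 6 Proof of Theorem 4.1

Both rules satisfy the hypothesis of Lemma 5.3, so the sequences converge.

Fix $z_0\in F$, choosing it in $B(x_0,R)$ if possible, and put $b=\rho(x_0,z_0)+d_0$. By Lemma 5.2, all samples and means lie in $B(z_0,b)$, whatever the weights are. By (C1), a correction with weight $\lambda_n$ satisfies
$$e_t\le\rho(x_t,y_t)\le2b\lambda_n.\tag{6.1}$$

Call a round of index $j$ *regular* if $R_j\ge b$. Only finitely many rounds are not regular, and they make finitely many corrections. If $F\cap B(x_0,R)\ne\emptyset$, all rounds are regular. By Lemma 5.1 and (3.3), the list of all samples ever taken in a regular round satisfies
$$\mu\{n:\ n\text{ is }\epsilon_j\text{-bad}\}\le\epsilon_j/R_j.\tag{6.2}$$

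Let $v_n$ and $v_{n'}$, with $n<n'$, be samples of a round of index $j$ and total weight $\Lambda$. Summing (5.1) over consecutive samples, and using (6.1) and $d_{\tau_j}\le\epsilon_j$, we obtain
$$\rho(v_{n'},z)\le\rho(v_n,z)+2b\Lambda+\epsilon_j,\qquad z\in F.\tag{6.3}$$

*Proof of (i).* Consider a regular round, and put $\Lambda=\Lambda_{k,i}$. Let $v_n=x_t$ be one of its samples, with $n\in J_{H_j}$. If $n$ is not $\epsilon_j$-bad, then $q_n$ is defined, and (2.2) and (6.3) give
$$\rho(p_n,z)\le\rho(q_n,z)+\epsilon_j\le\rho(v_n,z)+2b\Lambda+2\epsilon_j,\qquad z\in F.$$
By (C1), in this case
$$e_t\le\Lambda\mu_n(2b\Lambda+2\epsilon_j).$$
For the bad integers we use (6.1) and (6.2). The sum of $e_t$ over the actions of the round is therefore at most
$$\Lambda(2b\Lambda+2\epsilon_j)+2b\Lambda\epsilon_j/R_j\le2b\Lambda^2+4\epsilon_j.$$
By (3.2) and (3.4),
$$\sum_{k,i\ge1}4\epsilon_{k+i}\le\frac\eta2,\qquad\sum_{k,i\ge1}\Lambda_{k,i}^2\le\frac{\eta^2}{4R_0^2}.$$
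Hence $\sum_te_t<\infty$. If $F\cap B(x_0,R)\neq\emptyset$, then $b\le R_0$, and the sum is at most $\eta$.

Finally, for $p>1$, (6.1) and (3.4) give
$$\sum_t\rho(x_t,y_t)^p\le(2b)^p\sum_{k,i}\Lambda_{k,i}^p<\infty.$$

*Proof of (ii).* Each iterate depends on finitely many draws, and each draw takes finitely many values. So the events below are measurable.

Fix a regular round $(k,i)$, with index $j$ and draw $\nu$. Consider the *auxiliary run* in which this round has all its weights equal to zero, while every other round keeps its weights. Let $v_1,\dots,v_\ell$ be all the samples which the round takes in the auxiliary run. This list is independent of $\nu$. Let $A_{k,i}$ be the event that $\nu$ is $\epsilon_j$-bad for it. Conditioning on the other draws and using (6.2), we get
$$\mathbb P(A_{k,i})\le\epsilon_j/R_j\le\eta2^{-k-i}.\tag{6.4}$$

Suppose that $A_{k,i}$ does not occur. The actual run and the auxiliary run agree until the round takes its $\nu$-th sample. If $\nu>\ell$, the round never moves the iterate. If $\nu\le\ell$, it makes a single correction with nonzero weight, at a time $t$ for which
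$$x_t=v_\nu,\qquad y_t=p_\nu.$$
In this case $q_\nu$ is defined in the auxiliary run, and $\rho(p_\nu,q_\nu)<\epsilon_j$.

Apply (6.3) to the auxiliary run, where $\Lambda=0$. Every sample entering $q_\nu$ is within $\rho(x_t,z)+\epsilon_j$ of $z$, for every $z\in F$. By (2.2),
$$e_t\le2\epsilon_j.\tag{6.5}$$
Suppose in addition that $\rho(x_0,z)\le R+j$. Then these samples lie in $B(z,R_j)$ by Lemma 5.2, and consecutive ones are at least $2^{-k}\ge2^{-j}$ apart. By (2.3) and (3.2),
$$\rho(y_t,z)\le\rho(q_\nu,z)+\epsilon_j\le\rho(x_t,z)+2\epsilon_j-\sigma(R_j,2^{-j})\le\rho(x_t,z).\tag{6.6}$$

By (6.4) and the Borel–Cantelli lemma, almost surely only finitely many of the events $A_{k,i}$ occur. Then (6.5) gives $\sum_te_t<\infty$. A bounded set $D\subset F$ lies in $B(x_0,R+j)$ for all but finitely many rounds, so (6.6) gives (4.1).

If $F\cap B(x_0,R)$ is empty, the last assertion is trivial. Otherwise all rounds are regular. By (6.4), with probability at least $1-\eta$ none of the events $A_{k,i}$ occurs, and then (6.6) applies to every correction and every $z\in F\cap B(x_0,R)$. This proves Theorem 4.1. □

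*Proof of Corollary 4.2.* Conditions (4.2) and (4.3) imply (3.1). For each $i$ and all large $t$ we have $i\in\Omega_t$, so
$$\rho(y_t,T_i(y_t))\le\rho(y_t,T_{j(t,y_t)}(y_t))\le\rho(y_t,x_{t+1})+\Delta_t\to0.$$
By continuity, $T_i(x_*)=x_*$. □

*Proof of Corollary 4.3.* Put $D=F\cap B(z_0,2b)$. Since $x_t\in B(z_0,b)$, we have $\rho(x_t,F)=\rho(x_t,D)$. By (4.1), for all large $t$,
$$\rho(x_{t+1},F)\le\kappa\rho(y_t,F)\le\kappa\rho(x_t,F).$$
For large $t$ we also have $\rho(x_*,z)\le\rho(x_t,z)$ for all $z\in D$. Hence $\rho(x_t,x_*)\le2\rho(x_t,F)=O(\kappa^t)$. □

## 7 Superiorization without Compactness

Let $X$ be a real Hilbert space, and let $T_i$, $F$, $\Omega_t$ and $j(t,x)$ be as in Section 4, with (4.2) in force. Let $f:X\to\mathbb R$ be convex and continuous, with $f(x)\to\infty$ as $\|x\|\to\infty$. Fixed point sets of quasi-nonexpansive maps of $X$ are closed and convex. Therefore $f$ attains its infimum $f_*$ on $F$.

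As in [21, Section 4], we assume that $M>1$ and $L\ge1$ satisfy
$$\{x:\ f(x)\le f_*+4\}\subset B(0,M),\qquad f\text{ is $L$-Lipschitz on }B(0,3M+2),\tag{7.1}$$
and that
$$0<\alpha_t\le L^{-2},\qquad\sum_t\alpha_t<\infty,\qquad\|x_0\|\le M.\tag{7.2}$$
Choose $u(y)\in\partial f(y)$ for $y\in B(0,3M+1)$, so that $\|u(y)\|\le L$. Set $u(y)=0$ outside this ball; we shall see that these values are never used. The superiorized step of [21] is
$$S_t(y)=T_{j(t,\,y-\alpha_tu(y))}\big(y-\alpha_tu(y)\big).\tag{7.3}$$
It satisfies (3.1) with $\Delta_t=L\alpha_t$.

**Theorem 7.1.** *Under these assumptions, let $\{x_t\}$ be generated from (7.3) with the randomized rule. Then $\{x_t\}$ converges in norm to a point $x_*\in F$. Almost surely one of the following cases holds:*

*(i) $f(x_*)=f_*$;*

*(ii) $f(x_*)>f_*$, and there are $c>0$ and $t_0$ such that*
$$\|x_{t+1}-z\|^2\le\|x_t-z\|^2-c\alpha_t,\qquad z\in\operatorname{argmin}(f;F),\ t\ge t_0.$$

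*Proof.* We begin with the estimate of [21, Lemma 5.1]. Let $z\in\operatorname{argmin}(f;F)$ and $y\in B(z,2M+1)\subset B(0,3M+1)$. By (4.2) and the subgradient inequality,
$$\|S_t(y)-z\|^2\le\|y-z\|^2+\alpha_t^2L^2-2\alpha_t(f(y)-f_*).\tag{7.4}$$
If $f(y)>f_*+4$, then (7.2) and (7.4) give $\|S_t(y)-z\|\le\|y-z\|$. Otherwise $\|y\|\le M$, and $\|S_t(y)-z\|\le2M+\alpha_tL\le2M+1$.

Thus $B(z,2M+1)$ is invariant under every $S_t$. It is convex and contains $x_0$, so it contains all $x_t$ and $y_t$. In particular, (7.4) holds with $y=y_t$.

By Theorem 4.1, the points $x_t$, $y_t$ and $y_t'=y_t-\alpha_tu(y_t)$ converge to a common limit $x_*$. For each $i$ and all large $t$,
$$\|y_t'-T_i(y_t')\|\le\|y_t'-x_{t+1}\|\to0.$$
Hence $x_*\in F$.

Suppose that $c=(f(x_*)-f_*)/2>0$. For large $t$ we have $f(y_t)\ge f_*+c$ and $\alpha_tL^2\le c$. Then (7.4) yields
$$\|x_{t+1}-z\|^2\le\|y_t-z\|^2-c\alpha_t,\qquad z\in\operatorname{argmin}(f;F).$$
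It remains to apply (4.1) to the bounded set $\operatorname{argmin}(f;F)$. □

## 8 The Second Main Result

From now on, $X$ is an infinite-dimensional separable real Hilbert space.

An *instance* is a sequence $C_1,C_2,\dots$ of closed balls or closed half-spaces with $F=\bigcap_iC_i\ne\emptyset$. A *deterministic method* is any sequence of maps
$$x_t=\Phi_t(C_1,\dots,C_t)\in X,\qquad t\ge0.$$
In a *randomized method* the maps $\Phi_t$ also depend measurably on a random seed. There is no restriction on memory or on computation. An algorithm which inspects finitely many sets before each iterate takes this form after its iterates are suitably repeated.

A *proximal method* is a deterministic procedure which is applied to an unknown continuous convex function $g:X\to\mathbb R$. It may ask for
$$\operatorname{prox}_{\gamma g}(p)=\operatorname*{argmin}_{q}\{\gamma g(q)+\tfrac12\|q-p\|^2\}$$
at adaptively chosen $p\in X$ and $\gamma>0$. It outputs points $x_0,x_1,\dots$, each after finitely many questions.

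**Theorem 8.1.** *(i) Suppose that a deterministic method converges in norm to a point of $F$ on every instance. Then there is an instance with $F=\{z\}$ on which*
$$\|x_{t+1}-z\|>\|x_t-z\|\quad\text{for infinitely many }t.\tag{8.1}$$

*(ii) Suppose that a proximal method converges in norm to a minimizer of every continuous convex function which has one. Then (8.1) holds for some such function with a unique minimizer $z$.*

Thus the randomization in Theorem 4.1(ii) cannot be avoided by any redesign of the algorithm.

The next theorem concerns the loss of monotonicity with respect to the sets read so far,
$$\bar e_t=\sup\big\{(\|x_{t+1}-z\|-\|x_t-z\|)^+:\ z\in C_1\cap\dots\cap C_{t+1}\big\}.$$

**Theorem 8.2.** *Suppose that a randomized method converges in norm to a point of $F$, almost surely, on every instance of half-spaces with $F\cap B(0,2)\ne\emptyset$. Then on some such instance $\sum_t\bar e_t=\infty$ almost surely.*

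To see what this means for superiorization, let $x_{t+1}=Q_t(x_t+b_t)$. Here $Q_t$ is any map formed by compositions and convex combinations of projections onto the sets read so far, and $b_t$ is a perturbation. Then $\bar e_t\le\|b_t\|$. So no rule for choosing the maps $Q_t$ and summable perturbations $b_t$ guarantees norm convergence to a solution.

In particular, the compactness assumption cannot be dropped for the uncorrected algorithm of [21], and $p=1$ is impossible in Theorem 4.1(i).

## 9 Two Further Lemmas

**Lemma 9.1.** *Let $Z$ be an infinite-dimensional closed subspace of a Hilbert space, and let $r>0$. There are points $w_0=0,w_1,w_2,\dots$ and $w_\infty$ in $Z\cap B(0,2r)$, with $\|w_\infty\|=r$, such that the half-spaces*
$$G_n=\{x:\ \langle x-w_n,w_{n+1}-w_n\rangle\ge0\},\qquad n\ge0,$$
*have the following properties.*

*(a) $w_m\in G_n$ for $m\ge n$, and $w_\infty$ is an interior point of each $G_n$.*

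*(b) Let $\xi\perp Z$, let $a_{-1}$ be any point, and for $n\ge0$ let $a_n\in G_n$ and $\beta_n\ge0$ satisfy*
$$\|a_n-\xi-w_n\|\le\|a_{n-1}-\xi-w_n\|+\beta_n.\tag{9.1}$$
*If $\|a_{-1}-\xi\|+\sum_n\beta_n\le r/2$, then $\{a_n\}$ is not a Cauchy sequence.*

*Proof.* Normalize the functions $x\mapsto\exp(-2(x-s)^2)$ in $L^2(\mathbb R)$, and embed $L^2(\mathbb R)$ isometrically in $Z$. This gives unit vectors $\omega(s)\in Z$ with
$$\langle\omega(s),\omega(s')\rangle=\exp(-(s-s')^2).$$
Put
$$s_n=\frac1{20}\sum_{i=1}^n\frac1i,\qquad\omega_n=\omega(s_n),\qquad w_n=r(\omega_n-\omega_0),\qquad w_\infty=-r\omega_0.$$
Then
$$\sum_n\|w_{n+1}-w_n\|^2\le2r^2\sum_n(s_{n+1}-s_n)^2\le(r/10)^2,\qquad\lim_{m\to\infty}\|w_m-w_n\|=\sqrt2\,r.\tag{9.2}$$

For $m>n$,
$$r^{-2}\langle w_m-w_n,w_{n+1}-w_n\rangle=\langle\omega_m,\omega_{n+1}-\omega_n\rangle+\big(1-\langle\omega_n,\omega_{n+1}\rangle\big),$$
and both terms are positive. With $w_\infty$ in place of $w_m$, only the second term is present. This proves (a).

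For (b), put $D_n=\|a_n-\xi-w_n\|$. Since $a_n\in G_n$ and $\xi\perp Z$,
$$\|a_n-\xi-w_{n+1}\|^2\le D_n^2+\|w_{n+1}-w_n\|^2.$$
By (9.1), induction and the triangle inequality in $\mathbb R^2$,
$$D_n\le\|a_{-1}-\xi\|+\sum_{i\le n}\beta_i+\Big(\sum_{i<n}\|w_{i+1}-w_i\|^2\Big)^{1/2}\le\frac{3r}5.$$
By (9.2), $\liminf_m\|a_m-a_n\|\ge(\sqrt2-6/5)r$ for every $n\ge0$. □

A *word* is a finite initial segment of an instance. Its *constant continuation* is the instance obtained by repeating its last set forever. The extra real coordinate in the next lemma is needed only for proximal methods.

**Lemma 9.2.** *Let $Y$ be an infinite-dimensional Hilbert space, and consider the instances in $Y$ with $C_1=B(0,1)$. Suppose that a point $x_t\in Y\times\mathbb R$ and a nonempty closed interval $I_t\subset[0,1]$ are assigned to each word $(C_1,\dots,C_t)$. Suppose also that on every instance:*

- *the intervals are nested and shrink to a point $\theta$;*
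- *$\{x_t\}$ converges in norm to a point of $F\times\{\theta\}$.*

*Then there is an instance for which $F\times\{\theta\}$ is a single point $z$ and (8.1) holds.*

*Proof.* Call a word *solid* if the intersection of its sets has nonempty interior. It suffices to prove the following claim.

*Every solid word of length $s$ has a solid extension, of some length $s'$, which ends with a ball of radius at most $1/s$ and for which there is $t$ with $s\le t<s'$ and*
$$\|x_{t+1}-z\|>\|x_t-z\|\quad\text{for all }z\in C_{s'}\times I_{s'}.\tag{9.3}$$

Indeed, repeated application of the claim gives an infinite sequence of sets. Their intersection is a single point by Cantor's theorem, and (9.3) gives (8.1).

To prove the claim, let $U_{-1}$ be the given word. Let $K$ be the intersection of its sets, and let $c$ be an interior point of $K$. Let $a_{-1}\in K$ be the first component of the limit of $x_t$ on the constant continuation of $U_{-1}$. Let $Z$ be the orthogonal complement of the span of $a_{-1}$, $c$, and the centres and normals of the sets in $U_{-1}$.

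For small $r>0$, the point $\xi=a_{-1}+r^{3/2}(c-a_{-1})$ satisfies
$$\|\xi-a_{-1}\|\le r/4,\qquad \xi+w\in\operatorname{int}K\quad\text{for all }w\in Z\cap B(0,2r).\tag{9.4}$$
For the half-spaces of $U_{-1}$ this is clear. For a ball $B(o,\varrho)$ of $U_{-1}$ it follows from
$$\|\xi+w-o\|^2\le\varrho^2-r^{3/2}(\varrho^2-\|c-o\|^2)+4r^2.$$
Fix such an $r$ and apply Lemma 9.1. Note that $\xi\perp Z$. Put $\beta_n=r2^{-n-3}$.

We define words $U_n$ and points $a_n$, $n\ge0$, by induction. On the constant continuation of $U_{n-1}$, choose $t_n$ greater than the length of $U_{n-1}$ and so large that
$$\|x_{t_n}-(a_{n-1},\theta')\|\le\beta_n\quad\text{for all }\theta'\in I_{t_n}.\tag{9.5}$$
Let $U_n$ consist of the first $t_n$ sets of this continuation, followed by $G_n$. By (9.4) and Lemma 9.1(a), all sets of $U_n$ contain $\xi+w_n$, and they contain $\xi+w_\infty$ in their interiors. So $U_n$ is solid.

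Let $(a_n,\theta_n)$ be the limit on the constant continuation of $U_n$. Then $a_n\in G_n$ and $\theta_n\in I_{t_n}$. Put $z_n=(\xi+w_n,\theta_n)$.

Suppose that, for every $n$, the distance $\|x_t-z_n\|$ is nonincreasing for $t\ge t_n$ on the constant continuation of $U_n$. Then (9.5) gives
$$\|a_n-\xi-w_n\|\le\|x_{t_n}-z_n\|\le\|a_{n-1}-\xi-w_n\|+\beta_n.$$
By (9.4) and Lemma 9.1(b), $\{a_n\}$ is not a Cauchy sequence. On the other hand, the words $U_n$ are initial segments of a single instance, all of whose sets contain $\xi+w_\infty$. On this instance $\{x_t\}$ converges, so $\{a_n\}$ converges by (9.5). This is a contradiction.

Hence there are $n$ and $t\ge t_n$ such that $\|x_{t+1}-z_n\|>\|x_t-z_n\|$ on the constant continuation of $U_n$. The inequality persists when $z_n$ is replaced by any nearby point. Cut the continuation at a sufficiently late time after $t$, and append a sufficiently small ball centred at $\xi+w_n$. Then (9.3) holds. The resulting word is solid, because a ball centred at a point of a convex set with nonempty interior meets that interior. □

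## 10 Proof of Theorem 8.1

Assertion (i) follows from Lemma 9.2 with $Y=X$, the points $(x_t,0)$ and the intervals $I_t=\{0\}$.

For (ii), write $X=Y\times\mathbb R$. Consider an instance in $Y$ with $C_1=B(0,1)$, and nested closed intervals $I_i\subset[0,1]$ shrinking to a point $\theta$. Define
$$g_N(x)=\max_{1\le i\le N}2^{-i}\rho(x,C_i\times I_i)^2,\qquad g=\sup_Ng_N.$$
All the sets $C_i\times I_i$ contain a common point of norm at most $2$. Hence
$$\rho(x,C_i\times I_i)\le\|x\|+2.\tag{10.1}$$
The function $g$ is therefore convex and continuous, and its set of minimizers is $F\times\{\theta\}$.

We simulate the proximal method on $g$, reading one set $C_t$ and choosing one interval $I_t$ at each time $t$. We take $I_0=[0,1]$, and each later interval is the left or the right third of the preceding one. Immediately after the method asks for $\operatorname{prox}_{\gamma g}(p)$, we choose a third which omits the last coordinate of $p$. At all other times we choose the left third. Thus no queried point minimizes $g$.

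After this choice we keep the question pending until a time $N$ at which $q^N=\operatorname{prox}_{\gamma g_N}(p)$ satisfies
$$g_N(q^N)\ge2^{-N}(\|q^N\|+2)^2.\tag{10.2}$$
We then answer $q^N$. By (10.1) and (10.2), $g(q^N)=g_N(q^N)$, however the instance continues. Since $g\ge g_N$, the answer equals $\operatorname{prox}_{\gamma g}(p)$.

No question remains pending forever. Indeed, suppose one does. The intervals and $g$ are still defined, so we may put $q=\operatorname{prox}_{\gamma g}(p)$. If $g(q)=0$, then $0\le g\le\frac12\|\cdot-q\|^2$. This gives $\partial g(q)=\{0\}$ and $p=q$, which is impossible because $p$ is not a minimizer. So $g(q)>0$. By (10.1), for all large $N$ we have $g=g_N$ near $q$. Then $q^N=q$ by convexity, and (10.2) holds for large $N$, a contradiction.

Let the method make at most one output at each time, and assign to time $t$ its latest output, or $0$ if there is none yet. This point and $I_t$ depend only on $C_1,\dots,C_t$. On every instance the simulation is a true run of the method on $g$, so the hypotheses of Lemma 9.2 hold. Repeating an output does not change its distance to $z$. Hence the lemma gives (8.1) for the original sequence of outputs. This proves Theorem 8.1. □

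## 11 Proof of Theorem 8.2

Write $X$ as an orthogonal sum of infinite-dimensional closed subspaces $Z_0,Z_1,\dots$. Begin with a word consisting of one half-space whose boundary contains $0$ and whose normal lies in $Z_0$. We extend this word in phases $k=1,2,\dots$.

In phase $k$ we apply Lemma 9.1 with $r=1/k$ in a subspace which has not been used before, and the only new sets we add are its half-spaces $G_n$. The points $w_\infty$ of the different phases are orthogonal, so the sum of any of them has norm at most $(\sum_kk^{-2})^{1/2}<2$. The sum over all the phases involved lies in every half-space used. Thus the hypothesis of the theorem applies to all the instances below. We run the method on all of them with the same seed.

We now describe phase $k$. Let $U_{-1}$ be the current word, and let $a_{-1}$ be the random limit on its constant continuation. The projections of $a_{-1}$ onto $Z_l$ tend to zero as $l\to\infty$. So there is an unused subspace $Z=Z_l$ with
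$$\mathbb P(\|P_Za_{-1}\|>r/16)\le2^{-k}.\tag{11.1}$$
Apply Lemma 9.1 to $Z$ and $r$, and set
$$\xi=a_{-1}-P_Za_{-1},\qquad\gamma_n=r2^{-n-5}.$$

Given $U_{n-1}$ and the limit $a_{n-1}$ on its constant continuation, choose $t_n$ greater than the length of $U_{n-1}$ such that, on this continuation,
$$\mathbb P(\|x_{t_n}-a_{n-1}\|>\gamma_n)\le2^{-k-n}.\tag{11.2}$$
Let $U_n$ consist of the first $t_n$ sets of the continuation, followed by $G_n$. Let $a_n$ be the limit on the constant continuation of $U_n$. The words $U_n$ are not random, and $a_n\in G_n$ almost surely.

Consider the instance which extends all the words $U_n$, and put
$$E_n=\sum_{t_n\le t<t_{n+1}}\bar e_t.$$
Almost surely, $\xi+w_n$ belongs to its first $t_{n+1}$ sets. For the sets of $U_{-1}$, this holds because they contain $a_{-1}$ and their normals are orthogonal to $Z$. For $G_0,\dots,G_n$, it follows from Lemma 9.1(a). Consequently,
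$$\|x_{t_{n+1}}-\xi-w_n\|\le\|x_{t_n}-\xi-w_n\|+E_n.$$

The exceptional events in (11.1) and (11.2) have total probability at most $3\cdot2^{-k}$. Outside them, $\|a_{-1}-\xi\|\le r/16$, and (9.1) holds with
$$\beta_n=\gamma_n+\gamma_{n+1}+E_n.$$
Outside them, too, $\{a_n\}$ converges almost surely, because $\{x_t\}$ does. Lemma 9.1(b) therefore forces
$$r/16+r/8+\sum_nE_n>r/2,$$
and so $\sum_nE_n>r/4$. Choose $n$ so large that
$$\mathbb P\Big(E_0+\dots+E_n>\frac1{4k}\Big)\ge1-4\cdot2^{-k}.\tag{11.3}$$
End phase $k$ with the word formed by the first $t_{n+1}$ sets. The event in (11.3) depends only on this word and on the seed, so later phases do not affect it.

The phases together define an instance of half-spaces with $F\cap B(0,2)\neq\emptyset$. By the Borel–Cantelli lemma, almost surely the event in (11.3) occurs for all large $k$. The phases occupy disjoint time intervals, and $\sum_k1/(4k)=\infty$. Hence $\sum_t\bar e_t=\infty$ almost surely. This proves Theorem 8.2. □
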